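\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Eshelby's uniformity property for quasilinear equations]{Eshelby's uniformity property for strongly monotone scalar equations with application to topological derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$\phantom{x}$\\
\textbf{Purpose}
Closed formulas for topological derivatives rest on the fact that, in a linear medium, the field inside an ellipsoid is constant. We ask which shapes take over this role when the surrounding medium is nonlinear.\\
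\textbf{Design/methodology/approach}
We consider scalar equations in dimension $d\ge2$ with strongly monotone Lipschitz laws $A^{\inn}$ and $A^{\out}$, the latter having a Lipschitz derivative. The shape is treated as a free boundary, which a partial hodograph transformation turns into a flat crack.\\
\textbf{Findings}
A bounded open inclusion with constant interior field $\eta$ under the remote field $\xi\ne\eta$ exists if and only if $(\xi-\eta)\cdot(A^{\inn}(\eta)-A^{\out}(\xi))>0$. A connected inclusion of this kind is determined, up to translations and null sets, by its shadow in one explicit direction. Every bounded connected open set occurs as the shadow if $d=2$, if an explicit set of gradients is convex, or if the outer law is isotropic and the data are collinear. In the plane, the connected inclusion is essentially unique, convex and centrally symmetric, and every centrally symmetric convex shape with smooth, positively curved boundary arises for some law. For these shapes, the topological derivative formula admits two-sided bounds that involve no corrector.\\
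\textbf{Originality/value}
The existence result needs no smallness of the nonlinearity or of the contrast, no isotropy and no energy functional.
\end{abstract}

\maketitle

\section{Introduction}

The topological derivative \cite{SZ} describes how a shape function $\mathcal J$ reacts when a small inclusion $\omega_\eps=z+\eps\omega$ of another material is inserted into a design $\Omega$. With $\Omega_\eps$ the new design, it is the limit
\[
d\mathcal J(\Omega,\omega)(z)=\lim_{\eps\searrow0}\frac{\mathcal J(\Omega_\eps)-\mathcal J(\Omega)}{|\omega_\eps|}.
\]
If the principal part of the state equation is affected, this limit depends on a corrector $K$. For a scalar equation with material laws $A^{\inn}$, $A^{\out}$ and unperturbed field $\xi=\nabla u_0(z)$, the corrector has finite energy and solves
\begin{equation}\label{eq:intro}
\dv\big(\chi_\omega A^{\inn}(\xi+\nabla K)+(1-\chi_\omega)A^{\out}(\xi+\nabla K)\big)=0\quad\text{in }\R^d.
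\end{equation}
Rigorous expansions for quasilinear equations were obtained in \cite{AB,AG,GS20}. Gangl and Sturm \cite{GS21} gave a formal expression for a much larger class of nonlinear problems and for arbitrary $\omega$. They point out that explicit formulas are lacking as soon as the shape is not an ellipsoid or the equation is quasilinear, and they compute $K$ numerically on a large ball.

What makes ellipsoids tractable in the linear case is Eshelby's uniformity property \cite{Esh}: $\nabla K$ is constant in $\omega$. Among simply connected Lipschitz domains, this property characterises ellipses in the plane even if it is required for a single $\xi$ \cite{RS,KM}. In three dimensions it characterises ellipsoids if it is required for all $\xi$ \cite{KM,Liu}, whereas Liu \cite{Liu} constructed other connected shapes for particular loads by means of an obstacle problem. For the Laplacian in $\R^3$, the recent preprint \cite{Pre} shows that uniformity for one field makes the potential, corrected by a linear function, monotone along a family of parallel lines. These works rely on conformal maps or Newtonian potentials, and hence on a linear outer medium. A nonlinearity confined to the ellipsoid is harmless, see e.g.\ \cite{SH}. For a nonlinear outer medium, exact results exist for special laws such as harmonic materials \cite{RSSM}, but we are not aware of an existence theorem for a general class of laws.

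In this paper, we use the freedom in the choice of $\omega$ to compensate for the nonlinearity. We prescribe the interior field $\eta\neq\xi$ and look for the shape. For strongly monotone Lipschitz laws with $DA^{\out}$ Lipschitz, we prove that a bounded open set with this interior field exists exactly when
\begin{equation}\label{eq:adm}
(\xi-\eta)\cdot\big(A^{\inn}(\eta)-A^{\out}(\xi)\big)>0.
\end{equation}
A connected one is determined, up to translations and null sets, by its shadow in the direction $A^{\inn}(\eta)-A^{\out}(\eta)$ (Theorem~\ref{thm:main}). The shadow can be any bounded connected open set if $d=2$, and also in higher dimensions under a convexity or a symmetry condition (Theorem~\ref{thm:shadow}). In the plane this yields one convex, centrally symmetric shape for each pair satisfying \eqref{eq:adm}, and it need not be an ellipse (Theorem~\ref{thm:plane}). Unlike ellipsoids, these shapes depend on the fields. This is acceptable in topology optimisation, where $\omega$ may be chosen anew at each point $z$. Section~\ref{sec:TD} gives the resulting bounds for the topological derivative.

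Several tools are borrowed. The relaxation and penalisation are modelled on the dam problem \cite{BKS,Alt}, and Lemma~\ref{lem:open} uses Baiocchi's transformation \cite{Bai}. The partial hodograph transformation is classical for free boundaries \cite{KN}; a complex hodograph method was applied to the linear planar Eshelby problem in \cite{KM}. Lemma~\ref{lem:range} uses the two-point method of Ishii and Lions \cite{IL}, and Lemma~\ref{lem:2d} is a saddle point argument of Rad\'o--Kneser type.

We emphasise that systems, and thus the elasticity models of \cite{GS21}, are not covered. For general laws and $d\ge3$ we do not prove that the inclusion is connected.

\section{Free boundary approach for constructing uniform inclusions}

In this section, we reformulate the search for the shape as a free boundary problem and solve it. The outcome is collected in Section~\ref{sec:sum}.

\subsection{Class of considered problems}
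The following assumption is in force throughout.

\begin{assumption}\label{ass}
Let $d\ge2$. There are $\lambda,\Lambda>0$ such that both maps $A=A^{\inn},A^{\out}:\R^d\to\R^d$ satisfy
\[
(A(p)-A(q))\cdot(p-q)\ge\lambda|p-q|^2,\qquad |A(p)-A(q)|\le\Lambda|p-q|.
\]
Moreover, $A^{\out}$ is differentiable and $DA^{\out}$ is Lipschitz with constant $\Lambda_1$.
\end{assumption}

This includes the magnetic saturation law of \cite[Example 2]{GS21}. We do not require $A(0)=0$, so sources such as a permanent magnetisation are allowed.

Let $BL:=\{\psi\in H^1_{loc}(\R^d):\nabla\psi\in L^2\}$ and $A^\omega:=\chi_\omega A^{\inn}+(1-\chi_\omega)A^{\out}$. The weak form of \eqref{eq:intro} is to find $K\in BL$ with
\begin{equation}\label{eq:K}
\int_{\R^d}\big[A^\omega(\xi+\nabla K)-A^{\out}(\xi)\big]\cdot\nabla\psi\,dx=0\quad\text{for all }\psi\in BL.
\end{equation}
For bounded $\omega$, Zarantonello's theorem on strongly monotone Lipschitz operators gives a solution, unique up to a constant. We call a nonempty bounded open set $\omega$ a \emph{uniform inclusion} for $(\xi,\eta)$ if $\xi+\nabla K=\eta$ in $\omega$. No regularity of $\partial\omega$ is assumed. The property is invariant under translations and dilations.

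We fix $\xi\ne\eta$ and set
\begin{gather*}
\zeta:=\xi-\eta,\qquad \tau:=A^{\inn}(\eta)-A^{\out}(\eta),\qquad a(p):=A^{\out}(\eta+p)-A^{\out}(\eta),\\
\kappa:=\zeta\cdot(\tau-a(\zeta)),\qquad \cB:=\{p\in\R^d:\ a(p)\cdot p\le\tau\cdot p\}.
\end{gather*}
Thus $\kappa$ is the left hand side of \eqref{eq:adm}.

\begin{lemma}\label{lem:energy}
If $\omega$ is a uniform inclusion, then $\kappa>0$ and
\begin{equation}\label{eq:energy}
\int_{\R^d\setminus\omega}\big[A^{\out}(\xi+\nabla K)-A^{\out}(\xi)\big]\cdot\nabla K\,dx=\kappa|\omega|.
\end{equation}
\end{lemma}

\begin{proof}
The identity is \eqref{eq:K} with $\psi=K$, and it gives $\kappa\ge0$. If $\kappa=0$, then $\nabla K=-\zeta\chi_\omega$. Hence $K$, and with it $\chi_\omega$, is invariant under translations orthogonal to $\zeta$. This is impossible for a nonempty bounded open set.
\end{proof}

From now on we assume $\kappa>0$. Then $\zeta\cdot\tau>0$, so $\tau\ne0$. The \emph{shadow} of a set is its orthogonal projection onto $\tau^\perp$. In the proofs we rotate the coordinates and divide both laws by $|\tau|$, so that $\tau=e_d$. We write $x=(x',x_d)$; for vectors, a prime denotes the first $d-1$ components. Then $\zeta_d>0$, the set $\cB$ is compact and contains $0$ and $\zeta$, and
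\begin{equation}\label{eq:ball}
\conv\cB\subset\{p:\ \lambda|p|^2\le p_d\}.
\end{equation}

\begin{remark}\label{rem:lin}
If $f\cdot e\ge c|e|^2$ and $|f|\le C|e|$ with $e\neq0$, then $f=Me$ for
\[
M=|e|^{-2}\big((f\cdot e)I+f\otimes e-e\otimes f\big),
\]
and $y\cdot My\ge c|y|^2$, $|M|\le3C$. Hence, if a field $f$ and a gradient $\nabla U$ satisfy these two inequalities a.e., then $\dv f=\dv(M\nabla U)$ is a uniformly elliptic expression with measurable coefficients. To such expressions we apply the local boundedness and H\"older estimates, the Harnack inequalities and the maximum principles of \cite[Chapter 8]{GT}. We also recall that a weak solution of $\dv a(\nabla v)=0$ is of class $C^2$, with
\[
Da(\nabla v):D^2v=0,\qquad \dv(Da(\nabla v)\nabla\partial_iv)=0.
\]
This follows from difference quotients, the H\"older estimate and Schauder theory.
\end{remark}

\subsection{Relaxation of the corrector equation}
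For $\theta:\R^d\to[0,1]$ with bounded support, we seek $v=\zeta\cdot x+K$ with $K\in BL$ and
\begin{equation}\label{eq:v}
\int_{\R^d}\big[a(\nabla v)-a(\zeta)+\theta e_d\big]\cdot\nabla\psi\,dx=0\quad\text{for all }\psi\in BL.
\end{equation}
If $\theta=\chi_\omega$ and $\nabla v=0$ in $\omega$, then \eqref{eq:v} and \eqref{eq:K} coincide. So $\omega$ is a uniform inclusion if and only if the solution of \eqref{eq:v} with $\theta=\chi_\omega$ has zero gradient in $\omega$. Let $C_0$ be the space of continuous functions on $\R^d$ that vanish at infinity.

\begin{lemma}\label{lem:sol}
Let $R\ge2$ and let $\Theta_R\subset L^2$ consist of all $\theta$ with $0\le\theta\le\chi_{B_R}$. For $\theta\in\Theta_R$, problem \eqref{eq:v} has exactly one solution with $K\in BL\cap C_0$. It satisfies $\nabla K\to0$ at infinity and
\begin{equation}\label{eq:sup}
\|K\|_\infty\le C(1+\|\theta\|_{L^2})\log R,
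\end{equation}
with $C$ independent of $\theta$ and $R$. The map $\theta\mapsto K$ from $\Theta_R$ to $C_0$ is continuous and has relatively compact image.
\end{lemma}

\begin{proof}
By monotonicity there is a solution, unique up to a constant, and $\theta\mapsto\nabla K$ is Lipschitz in $L^2$. In particular $N:=\|\nabla K\|_{L^2}\le\|\theta\|_{L^2}/\lambda$.

For $r\ge R$, test with $(K-c)\varphi^2$. Here $\varphi$ is a cut-off with $\varphi=0$ in $B_r$ and $\varphi=1$ outside $B_{2r}$, and $c$ is the mean of $K$ on $B_{2r}\setminus B_r$. Poincar\'e's inequality gives
\[
\int_{|x|>2r}|\nabla K|^2\le C\int_{r<|x|<2r}|\nabla K|^2 .
\]
By hole filling, $\int_{|x|>r}|\nabla K|^2\le CN^2(R/r)^{2\alpha}$ for some $\alpha>0$. Local boundedness for $\partial_iK$ yields
\[
|\nabla K(x)|\le CN|x|^{-d/2}(R/|x|)^{\alpha}\quad\text{for }|x|\ge2R.
\]
Since $d\ge2$, $K$ has a limit at infinity, which we normalise to zero. Then $|K(x)|\le CN(R/|x|)^\alpha$ for $|x|\ge 2R$.

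By Remark~\ref{rem:lin}, $\dv(M\nabla K+\theta e_d)=0$. So a H\"older seminorm of $K$ is at most $C(1+N)$ on every unit ball. For $r\ge1$, the means of $K$ on $B_r(x)$ and $B_{2r}(x)$ differ by at most $CN$, again by Poincar\'e's inequality. Summing over dyadic radii up to the order of $R$ proves \eqref{eq:sup}. Compactness follows from the Arzel\`a--Ascoli theorem. Together with the continuity of $\theta\mapsto\nabla K$, it implies continuity.
\end{proof}

We always use this normalisation of $v$. We call $(v,\theta)$ a \emph{relaxed solution} if, in addition, $\theta v=0$ a.e. In that case $\theta\nabla v=0$ a.e.

\subsection{Range of the gradient}
The next lemma rests on the observation that $v-p\cdot x$ solves a uniformly elliptic equation \emph{across} the unknown interface whenever $p\notin\cB$.

\begin{lemma}\label{lem:range}
Let $v$ solve \eqref{eq:v} and let $\theta\nabla v=0$ a.e. Then $\nabla v\in\conv\cB$ a.e. In particular, $v$ is Lipschitz and
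\begin{equation}\label{eq:key}
\lambda|\nabla v|^2\le\partial_dv\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $p\notin\cB$, so that $p\ne0$. Put $U=v-p\cdot x$ and $f=a(\nabla v)-a(p)+\theta e_d$, a divergence-free field. Where $\theta=0$, we have $f\cdot\nabla U\ge\lambda|\nabla U|^2$ and $|f|\le\Lambda|\nabla U|$. Where $\theta>0$, we have $\nabla U=-p$, $|f|\le1+\Lambda|p|$ and
\[
f\cdot\nabla U=a(p)\cdot p-\theta p_d\ge\min\{a(p)\cdot p,\ a(p)\cdot p-p_d\}>0.
\]
By Remark~\ref{rem:lin}, $U$ solves a homogeneous uniformly elliptic equation in $\R^d$, with constants depending on $p$.

\emph{Step 2.} Let $\phi\in C^2$, let $v-\phi$ have a local maximum at $x_0$, and let $p:=\nabla\phi(x_0)\notin\cB$. We claim that $Da(p):D^2\phi(x_0)\ge0$. The functions
\[
U_r(x):=r^{-2}\big(v(x_0+rx)-v(x_0)-rp\cdot x\big)
\]
vanish at $0$ and satisfy $U_r\le\frac12x\cdot D^2\phi(x_0)x+o(1)$ on $B_8$ as $r\to0$. By Step 1 and Harnack's inequality for $C-U_r$, they are bounded on $B_2$. They are therefore bounded in $H^1(B_1)$ and in a H\"older norm on $B_1$. A subsequence converges, weakly and uniformly, to some $U_0$.

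Let $\theta_r=\theta(x_0+r\,\cdot)$. We have $|\nabla U_r|=|p|/r$ where $\theta_r>0$, so $\|\theta_r\|_{L^1(B_1)}\le Cr^2$. The field
\[
r^{-1}\big(a(p+r\nabla U_r)-a(p)+\theta_re_d\big)=Da(p)\nabla U_r+O(r|\nabla U_r|^2)+r^{-1}\theta_re_d
\]
is divergence-free, and its last two terms tend to zero in $L^1(B_1)$. Thus $U_0$ is smooth and $Da(p):D^2U_0=0$. Since $D^2U_0(0)\le D^2\phi(x_0)$, the claim follows. In the same way, the opposite inequality holds at local minima.

\emph{Step 3.} The set $\conv\cB$ is the intersection of countably many closed balls. It therefore suffices to show that $V:=v-c\cdot x$ is $\rho$-Lipschitz whenever $\cB\subset\overline B_\rho(c)$. For $\gamma>0$, set
\[
\ell(s):=(\rho+\gamma)s+\gamma(1-e^{-s}),\qquad \Psi(x,y):=V(x)-V(y)-\ell(|x-y|).
\]
Outside some ball, $|\nabla V|\le\rho+\gamma/2$, because $\nabla v\to\zeta\in\cB$. If $\Psi(x,y)>0$, the segment $[x,y]$ must meet this ball, and $\gamma|x-y|/2$ is at most the oscillation of $V$ on it. So if $\Psi$ is positive somewhere, it attains its maximum at a pair $x\ne y$.

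Let $s=|x-y|$, $n=(x-y)/s$ and $p=c+\ell'(s)n$. Then $p\notin\cB$. Let $Z$ be the Hessian of $\ell(|\cdot|)$ at $x-y$. By the theorem on sums \cite[Theorem 3.2]{CIL}, for every $\eps>0$ there are $(p,X)$ in the closed second order superjet of $v$ at $x$ and $(p,Y)$ in the closed subjet at $y$ such that
\[
\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le\mathcal Z+\eps\mathcal Z^2,\qquad \mathcal Z:=\begin{pmatrix}Z&-Z\\-Z&Z\end{pmatrix}.
\]
Vectors of the form $(e,e)$ give $X\le Y$. The vector $(n,-n)$ gives
\[
n\cdot(X-Y)n\le4\ell''(s)+8\eps\ell''(s)^2<0
\]
for small $\eps$. Hence $Da(p):(X-Y)<0$. But $\cB$ is closed and $Da$ is continuous, so Step 2 gives $Da(p):X\ge0\ge Da(p):Y$. This contradiction shows $\Psi\le0$, and we let $\gamma\to0$. Finally, \eqref{eq:key} follows from \eqref{eq:ball}.
\end{proof}

\subsection{Partial hodograph transformation}
Let $(v,\theta)$ be a relaxed solution. On every vertical line, $v$ is nondecreasing and runs from $-\infty$ to $+\infty$. In $\{v\ne0\}$ it solves $\dv a(\nabla v)=0$. Each component of this set contains a vertical ray along which $\partial_dv\to\zeta_d$. By the strong maximum principle, $\partial_dv>0$ in $\{v\ne0\}$.

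Hence $x\mapsto(x',v(x))$ is a diffeomorphism from $\{v\neq0\}$ onto $\{(x',t):t\ne0\}$. We write its inverse as $x_d=h(x',t)$. The function
\begin{equation}\label{eq:hinf}
h(x',t)-(t-\zeta'\cdot x')/\zeta_d=-K(x',h)/\zeta_d
\end{equation}
is bounded and tends to zero at infinity. With $h_\pm:=h(\cdot,0\pm)$ we have
\[
\{v=0\}=\{h_-(x')\le x_d\le h_+(x')\}.
\]
The zero set has thus become a flat crack with opening $g:=h_+-h_-\ge0$.

With $p=\nabla v(x',h(x',t))$, we have $\nabla h=(-p',1)/p_d$. We define the transformed flux
\[
G=(G',Q):=\frac1{p_d}\big(a(p)',\ a(p)\cdot p\big).
\]
If $\psi(x)=\phi(x',v(x))$, the chain rule shows that
\begin{equation}\label{eq:cov}
a(\nabla v)\cdot\nabla\psi\,dx=G\cdot\nabla\phi\,dx'\,dt\quad\text{on }\{v\ne0\}.
\end{equation}
From \eqref{eq:key} we obtain
\[
\lambda(1+|\nabla'h|^2)\le\partial_th,\qquad |G'|^2\le\Lambda^2(1+|\nabla'h|^2),\qquad 0\le Q\le\Lambda/\lambda.
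\]
Since $h$ is bounded on bounded sets, $\partial_th\in L^1$ and $\nabla'h,G'\in L^2$ on bounded subsets of $\{t\ne0\}$.

The transformation preserves monotonicity, up to sign. If $\nabla\tilde h$ and $\tilde G$ are formed from a second vector $\tilde p$ with $\tilde p_d>0$, then $G\cdot(\nabla h-\nabla\tilde h)=-a(p)\cdot(p-\tilde p)/(p_d\tilde p_d)$. Exchanging the roles of $p$ and $\tilde p$ and adding gives
\begin{equation}\label{eq:mono}
(G-\tilde G)\cdot(\nabla h-\nabla\tilde h)=-\frac{(a(p)-a(\tilde p))\cdot(p-\tilde p)}{p_d\,\tilde p_d}.
\end{equation}

Let $\cT$ be the space of functions $\phi$ with bounded support that are $W^{1,1}$ on each of the half spaces $\{\pm t>0\}$ and satisfy $\nabla'\phi\in L^2$. We denote their traces on $\{t=0\}$ by $\phi_\pm$.

\begin{lemma}\label{lem:Q}
As $\eps\searrow0$, the means $\eps^{-1}\int_0^\eps Q\,dt$ converge weakly$^*$ in $L^\infty(\R^{d-1})$ to a function $Q_0$ with $0\le Q_0\le\Lambda/\lambda$. Moreover,
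\begin{gather}
\int_{t\ne0}G\cdot\nabla\phi\,dx'dt=-\int Q_0(\phi_+-\phi_-)\,dx'\quad\text{for all }\phi\in\cT,\label{eq:green}\\
\theta=Q_0(x')\,\chi_{\{v=0\}}\quad\text{a.e.}\label{eq:theta}
\end{gather}
\end{lemma}

\begin{proof}
Let $\phi\in C_c^\infty(\R^d)$. Then $\psi=\phi(x',v)$ is Lipschitz with compact support, and $\theta\partial_d\psi=0$. Also $a(\nabla v)=0$ a.e.\ on $\{v=0\}$. So \eqref{eq:v} and \eqref{eq:cov} give $\dv G=0$ in all of $\R^d$.

Let $Q_0$ be a weak$^*$ limit point of the means. Testing with $\phi\min\{t^+/\eps,1\}$ gives $\int_{t>0}G\cdot\nabla\phi=-\int Q_0\phi(\cdot,0)$. This determines $Q_0$, so the whole family converges. The integral over $\{t<0\}$ has the opposite value. Since $G'\in L^2_{loc}$ and $Q\in L^\infty$, even reflection and mollification extend both identities to $\cT$. This proves \eqref{eq:green}.

For $\psi\in C_c^\infty(\R^d)$, the function $\phi=\psi(x',h)$ belongs to $\cT$. Therefore
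\[
\int\theta\,\partial_d\psi=-\int a(\nabla v)\cdot\nabla\psi=\int Q_0\big(\psi(x',h_+)-\psi(x',h_-)\big)dx'=\int_{\{v=0\}}Q_0\,\partial_d\psi.
\]
Thus $\theta-Q_0\chi_{\{v=0\}}$ does not depend on $x_d$. It vanishes for large $x_d$, hence a.e.
\end{proof}

Let $\Sigma\subset\R^{d-1}$ be nonempty, bounded and open. We call a relaxed solution a \emph{$\Sigma$-solution} if it satisfies the Signorini conditions
\begin{equation}\label{eq:sig}
Q_0\ge\chi_\Sigma,\qquad (Q_0-\chi_\Sigma)\,g=0\quad\text{a.e.\ in }\R^{d-1}.
\end{equation}
By \eqref{eq:theta}, $\theta$ is then the characteristic function of
\[
E_\Sigma:=\{v=0\}\cap(\Sigma\times\R).
\]

\begin{remark}\label{rem:refl}
If $(v,\theta)$ is a $\Sigma$-solution, then $(-v(-x),\theta(-x))$ is a $(-\Sigma)$-solution. Indeed, this reflection preserves the values of the gradient. It replaces $h$ by $-h(-x',-t)$, $G$ by $G(-x',-t)$ and, by \eqref{eq:green}, $Q_0$ by $Q_0(-x')$.
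\end{remark}

\subsection{Solution of the crack problem}

\subsubsection{Uniqueness}

\begin{proposition}\label{prop:uni}
There is at most one $\Sigma$-solution.
\end{proposition}

\begin{proof}
Take two, and mark the second by a tilde. For $c>0$, the function $\phi=(h-\tilde h-c)^+$ lies in $\cT$ by \eqref{eq:hinf}. Where $\phi_+>\phi_-$, we have $g>\tilde g\ge0$, and hence $Q_0=\chi_\Sigma\le\tilde Q_0$. Likewise $\tilde Q_0\le Q_0$ where $\phi_+<\phi_-$. So \eqref{eq:green} gives
\[
\int(G-\tilde G)\cdot\nabla\phi=-\int(Q_0-\tilde Q_0)(\phi_+-\phi_-)\ge0.
\]
By \eqref{eq:mono}, $p=\tilde p$ a.e.\ on $\{\phi>0\}$. Hence $\nabla\phi=0$ in both half spaces, and $\phi=0$. Letting $c\to0$ and exchanging the two solutions yields $h=\tilde h$.
\end{proof}

\subsubsection{Existence}

\begin{proposition}\label{prop:ex}
There is a $\Sigma$-solution, and $|E_\Sigma|>0$.
\end{proposition}

\begin{proof}
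\emph{Penalisation.} Let $\mathcal K=\{\theta\in L^2:0\le\theta\le\chi_{\Sigma\times(-L,L)}\}$. For large $L$, \eqref{eq:sup} gives $\|K\|_\infty\le CL^{1/2}\log L$ for all $\theta\in\mathcal K$. Since $\zeta_d>0$, we can fix $L$ so that $|v|>1$ on $\Sigma\times\{|x_d|\ge L\}$ for all $\theta\in\mathcal K$.

For $0<\delta\le1$, let $b_\delta(t)=(1-|t|/\delta)^+$. The map $\theta\mapsto\chi_\Sigma(x')b_\delta(v)$ sends $\mathcal K$ into itself, and it is continuous and compact by Lemma~\ref{lem:sol}. Schauder's theorem gives a solution $(v_\delta,\theta_\delta)$ of \eqref{eq:v} with $\theta_\delta=\chi_\Sigma b_\delta(v_\delta)$.

\emph{Passage to the limit.} Along a sequence $\delta\to0$, we have $K_\delta\to K$ uniformly, and $\nabla K_\delta\rightharpoonup\nabla K$ and $\theta_\delta\rightharpoonup\theta$ in $L^2$. Let $v=\zeta\cdot x+K$. Since $|\theta_\delta v_\delta|\le\delta$, we get $\theta v=0$. Testing with $K_\delta-K$ gives
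\[
\lambda\|\nabla(K_\delta-K)\|_{L^2}^2\le-\int\theta_\delta\,\partial_dv_\delta+\int\theta_\delta\,\partial_dv+o(1).
\]
Integration along vertical lines shows that the first integral equals $\delta|\Sigma|$. The second tends to $\int\theta\,\partial_dv=0$. So the gradients converge strongly, and $(v,\theta)$ is a relaxed solution.

\emph{Signorini conditions.} Let $0\le\varphi\in C_c^\infty(\Sigma)$, and let $\rho\in C_c^\infty(\R)$ equal $1$ on $[0,1]$. For $\eps<\delta$, we test the equation for $v_\delta$ with $\varphi(x')\rho(v_\delta)\min\{v_\delta^+/\eps,1\}$. The term containing $\theta_\delta$ equals $(1-\frac\eps{2\delta})\int\varphi\,dx'$. We drop the nonnegative term $\eps^{-1}\int_{\{0<v_\delta<\eps\}}\varphi\,a(\nabla v_\delta)\cdot\nabla v_\delta$ and let $\eps\to0$. This gives
\[
\int a(\nabla v_\delta^+)\cdot\nabla\big(\varphi\rho(v_\delta)\big)\,dx\le-\int\varphi\,dx'.
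\]
By strong convergence, the same holds for $v$. There the left hand side equals $-\int Q_0\varphi$, by \eqref{eq:cov} and \eqref{eq:green}. Hence $Q_0\ge\chi_\Sigma$. On the other hand, $\theta\le\chi_\Sigma$ and \eqref{eq:theta} give $Q_0\le\chi_\Sigma$ a.e.\ on $\{g>0\}$. This is \eqref{eq:sig}.

If $|E_\Sigma|=0$, then $\theta=0$ and $v=\zeta\cdot x$. Since $\kappa>0$, we get $Q_0=a(\zeta)\cdot\zeta/\zeta_d<1$, which contradicts \eqref{eq:sig}.
\end{proof}

\subsubsection{Openness}
So far, $E_\Sigma$ is only a bounded measurable set. Let $\omega_\Sigma$ be its interior.

\begin{lemma}\label{lem:open}
$|E_\Sigma\setminus\omega_\Sigma|=0$.
\end{lemma}

\begin{proof}
Let $P=\{v>0\}$, and let $x_0\in\Sigma\times\R$ be a point at which $P$ has density zero. We show that $x_0\notin\overline P$. By Remark~\ref{rem:refl}, the same then holds for $\{v<0\}$. So every density point of $E_\Sigma$ in $\Sigma\times\R$ is an interior point, which proves the lemma.

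Define
\[
w(x)=\int_{-\infty}^{x_d}v^+(x',s)\,ds,\qquad F(x)=\int_{-\infty}^{x_d}a(\nabla v^+)(x',s)\,ds.
\]
Then $w$ is nonnegative and locally Lipschitz, and $\{w>0\}=P$. For $\psi\in C_c^\infty(\R^d)$, put $\Psi(x)=\int_{x_d}^\infty\psi(x',s)\,ds$. Fubini's theorem, \eqref{eq:cov} and \eqref{eq:green} give
\[
\int F\cdot\nabla\psi=\int_Pa(\nabla v)\cdot\nabla\Psi=-\int Q_0\Psi(x',h_+)\,dx'=-\int_PQ_0\psi.
\]
By \eqref{eq:key}, $|a(\nabla v^+)-Da(0)\nabla v^+|\le C|\nabla v^+|^2\le C\partial_dv^+$. Integrating this in $x_d$, we find
\begin{equation}\label{eq:bai}
\dv\big(Da(0)\nabla w+S\big)=Q_0\chi_P,\qquad |S|\le Cv^+,
\end{equation}
where $S:=F-Da(0)\nabla w$. Near $x_0$ we have $1\le Q_0\le\Lambda/\lambda$.

For small $r$, let $w_r=r^{-2}w(x_0+r\,\cdot)$, $v_r=r^{-1}v^+(x_0+r\,\cdot)$ and $P_r=(P-x_0)/r$. This scaling preserves \eqref{eq:bai}. Both functions vanish at $0$, and the $v_r$ are uniformly Lipschitz. By the Harnack inequality with bounded data and the H\"older estimate, the $w_r$ are bounded in $C^\alpha(B_1)$ for some $\alpha\in(0,1)$.

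Let $\mu(\rho)=|P_r\cap B_\rho|$ for $\frac12\le\rho\le1$. If $\mu(1)$ is small, every point of $B_\rho$ lies within distance $C\mu(\rho)^{1/d}$ of the complement of $P_r$. Hence $v_r+w_r\le C\mu(\rho)^{\alpha/d}$ on $B_\rho$. Testing the rescaled equation \eqref{eq:bai} with a cut-off between $B_{\rho-s}$ and $B_\rho$ gives
\[
\mu(\rho-s)\le Cs^{-2}\int_{B_\rho}(w_r+v_r)\le Cs^{-2}\mu(\rho)^{1+\alpha/d},
\]
with $C$ independent of $r$. So $\mu_k=\mu(\frac12+2^{-k-1})$ satisfies $\mu_{k+1}\le C4^k\mu_k^{1+\alpha/d}$. This sequence tends to zero if $\mu_0$ is small enough, which is the case for small $r$. Then the open set $P_r\cap B_{1/2}$ has measure zero and is empty.
\end{proof}

\subsection{Summary}\label{sec:sum}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\xi\ne\eta$. A uniform inclusion for $(\xi,\eta)$ exists if and only if
\[
(\xi-\eta)\cdot\big(A^{\inn}(\eta)-A^{\out}(\xi)\big)>0.
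\]
In this case the following statements hold.
\begin{itemize}
\item[(i)] For every nonempty bounded open set $\Sigma\subset\tau^\perp$, there is a uniform inclusion whose shadow is contained in $\Sigma$ and whose sections parallel to $\tau$ are intervals.
\item[(ii)] Two connected uniform inclusions with the same shadow coincide up to a translation along $\tau$ and a null set.
\item[(iii)] For every uniform inclusion, $\xi+\nabla K\in\eta+\conv\cB$ a.e.\ in $\R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:energy}. By Proposition~\ref{prop:ex} and Lemma~\ref{lem:open}, $\omega_\Sigma$ is a uniform inclusion. Its vertical sections are intervals because $v$ is monotone in $x_d$. This proves sufficiency and (i). Statement (iii) is Lemma~\ref{lem:range}.

For (ii), let $\omega$ be a connected uniform inclusion with shadow $\Sigma$. Then $v$ is constant on $\omega$, and translating $\omega$ by $se_d$ adds $s\zeta_d$ to this constant. So one translate gives a relaxed solution $(v,\chi_\omega)$. By \eqref{eq:theta}, $Q_0=1$ a.e.\ in $\Sigma$ and $Q_0g=0$ a.e.\ outside $\Sigma$. We thus have a $\Sigma$-solution, and Proposition~\ref{prop:uni} applies.
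\end{proof}

\begin{remark}
Uniform inclusions exist for every remote field with $A^{\inn}(\xi)\ne A^{\out}(\xi)$. Indeed, $\eta=\xi-s(A^{\inn}(\xi)-A^{\out}(\xi))$ satisfies \eqref{eq:adm} for small $s>0$.
\end{remark}

\section{Classification of connected uniform inclusions}

Conditions \eqref{eq:sig} allow the crack to stay closed over a part of $\Sigma$. In this section, we give three situations in which it opens completely, and then describe the planar shapes.

\subsection{A sharper gradient bound in two dimensions}

\begin{lemma}\label{lem:2d}
If $d=2$, every relaxed solution satisfies $\nabla v\in\cB$ in $\{v\ne0\}$, that is, $Q\le1$.
\end{lemma}

\begin{proof}
Suppose that the open set $O=\{v\ne0,\ \nabla v\notin\cB\}$ is nonempty. From each of its points, a vertical ray runs to infinity within $\{v\ne0\}$. If $D^2v$ vanished in $O$, then $\nabla v$ would be constant along this ray, contrary to $\nabla v\to\zeta\in\cB$. So $D^2v(x_0)\ne0$ for some $x_0\in O$, and the equation implies $\det D^2v(x_0)<0$.

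Let $p=\nabla v(x_0)$ and $U=v-v(x_0)-p\cdot(x-x_0)$. At infinity, $\nabla U\to\zeta-p\ne0$. Hence each of the sets $\{U>0\}$ and $\{U<0\}$ meets a large circle $\partial B_r$ in a single arc. By Step 1 of the proof of Lemma~\ref{lem:range}, $U$ obeys the maximum principle. So every component of $\{\pm U>0\}\cap\overline B_r$ reaches the circle, and both sets are path connected.

Two short segments cross at the saddle point $x_0$, with $U>0$ on one and $U<0$ on the other, apart from $x_0$ itself. We join the ends of the first within $\{U>0\}$ and those of the second within $\{U<0\}$. This produces two closed plane curves that meet exactly once, and transversally, which is impossible.
\end{proof}

\subsection{An elliptic inequality for the faces of the inclusion}
For $y\in\R^{d-1}$, let $n=(-y,1)$. The function $\sigma\mapsto a(\sigma n)\cdot n$ vanishes at $0$, and its derivative lies between $\lambda|n|^2$ and $\Lambda|n|^2$. Let $\sigma(y)>0$ be the point where it equals $1$, and set
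\[
\cG(y):=-a(\sigma(y)n)'/\sigma(y).
\]
For $a(p)=p$, this is $\cG(y)=y$.

\begin{lemma}\label{lem:G}
The map $\cG$ is Lipschitz and strongly monotone on $\R^{d-1}$. Every relaxed solution satisfies $|G'+\cG(\nabla'h)|\le C|1-Q|$.
\end{lemma}

\begin{proof}
The function $\sigma=\sigma(y)$ is $C^1$, and $\sigma|n|^2\le1/\lambda$. Let $p=\sigma n$, and let a dot denote the derivative in a direction $\dot y$. Differentiating $a(p)\cdot n=1$ gives $\lambda|n||\dot\sigma|\le2\Lambda\sigma|\dot y|$. Hence $|\dot p|\le C\sigma|\dot y|$ and $|\dot\cG|\le C|\dot y|$.

Differentiating $\sigma=a(p)\cdot p$ gives $|n||\dot\sigma|\le2\Lambda\sigma|n|^2|\dot p|\le C|\dot p|$. Hence $\sigma|\dot y|=|\dot p-\dot\sigma n|\le C|\dot p|$. Now \eqref{eq:mono} with $Q=\tilde Q=1$ implies
\[
\dot\cG\cdot\dot y\ge\lambda|\dot p|^2/\sigma^2\ge c|\dot y|^2.
\]

For the last claim, let $y=\nabla'h$ and $s=\partial_dv$. Then $Q=a(sn)\cdot n$ and $G'=a(sn)'/s$. The quotient $a(sn)/s=\int_0^1Da(rsn)n\,dr$ is Lipschitz in $s$ with constant $C|n|^2$. The claim follows because $\lambda|n|^2|s-\sigma(y)|\le|1-Q|$.
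\end{proof}

\begin{proposition}\label{prop:super}
Assume that the $\Sigma$-solution satisfies $Q\le1$. Then $h_\pm\in H^1_{loc}(\Sigma)$ and, in the weak sense,
\begin{equation}\label{eq:super}
\dv\cG(\nabla h_+)\le0\le\dv\cG(\nabla h_-)\quad\text{in }\Sigma.
\end{equation}
\end{proposition}

\begin{proof}
By Remark~\ref{rem:refl}, it suffices to treat $h_+$. We have $Q_0=1$ in $\Sigma$. If $\phi\in\cT$ vanishes for $t<0$ and for $x'$ outside a compact subset of $\Sigma$, then \eqref{eq:green} reads
\[
\int_{t>0}G'\cdot\nabla'\phi=\int_{t>0}(1-Q)\,\partial_t\phi.
\]
The right hand side is nonpositive if $\phi$ is nonincreasing in $t>0$.

On $\Sigma\times(0,1)$, define $h_\eps(x',s)=h(x',\eps s)$ and $F_\eps(x',s)=-G'(x',\eps s)$. Approximating $\chi_{(0,\eps)}(t)$ by nonincreasing Lipschitz functions on $(0,\infty)$, we obtain
\begin{equation}\label{eq:thin}
\int_{\Sigma\times(0,1)}F_\eps\cdot\nabla'\phi\,dx'ds\ge0.
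\end{equation}
This holds for all $\phi\ge0$ with the regularity of $\cT$ that are nonincreasing in $s$ and vanish for $x'$ outside a compact subset of $\Sigma$. By Lemma~\ref{lem:Q} and $0\le Q\le1$, the functions $1-Q(x',\eps s)$ tend to zero in $L^2(\Sigma\times(0,1))$. So by Lemma~\ref{lem:G},
\begin{equation}\label{eq:err}
F_\eps-\cG(\nabla'h_\eps)\ \text{ is uniformly bounded and tends to $0$ in }L^2.
\end{equation}

Let $0\le\varphi\in C_c^\infty(\Sigma)$, and let $m$ bound $|h|$ on $\Sigma\times(0,1)$. We first take $\phi=\varphi^2(m-h_\eps)$ in \eqref{eq:thin}. With Lemma~\ref{lem:G} and Young's inequality, this gives $\int\varphi^2|\nabla'h_\eps|^2\le C$. Since $h_\eps\to h_+$ pointwise and boundedly, $h_+\in H^1_{loc}(\Sigma)$.

Next, let $k_\eps=h_\eps-h_+\ge0$ and $\gamma>0$. The choice $\phi=\varphi(\gamma-k_\eps)^+$ gives
\[
\int\varphi\,F_\eps\cdot\nabla'\min\{k_\eps,\gamma\}\le C\gamma.
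\]
On the support of $\varphi$, $\nabla'\min\{k_\eps,\gamma\}\rightharpoonup0$ in $L^2$. By this and \eqref{eq:err}, we may replace $F_\eps$ by $\cG(\nabla'h_\eps)-\cG(\nabla h_+)$ with an error $o(1)$. Strong monotonicity yields
\[
\limsup_{\eps\to0}\int_{\{k_\eps<\gamma\}}\varphi|\nabla'k_\eps|^2\le C\gamma.
\]
Since $|\{k_\eps\ge\gamma\}|\to0$, the Cauchy--Schwarz inequality gives $\limsup\int\varphi|\nabla'k_\eps|\le C\sqrt\gamma$. As $\gamma$ is arbitrary, $F_\eps\to\cG(\nabla h_+)$ in $L^1$, locally in $x'$. Finally, $\phi=\varphi$ in \eqref{eq:thin} gives $\int_\Sigma\cG(\nabla h_+)\cdot\nabla\varphi\ge0$.
\end{proof}

\subsection{Inclusions with prescribed shadow}

\begin{theorem}\label{thm:shadow}
Let Assumption~\ref{ass} and \eqref{eq:adm} hold, together with one of the following conditions:
\begin{itemize}
\item[(a)] $d=2$;
\item[(b)] the set $\cB$ is convex;
\item[(c)] $A^{\out}(y)=\beta(|y|)y$, and $\xi$ and $\eta$ are multiples of $\tau$.
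\end{itemize}
Then every nonempty bounded connected open set $\Sigma\subset\tau^\perp$ is the shadow of a connected uniform inclusion for $(\xi,\eta)$. This inclusion is unique up to translations along $\tau$ and null sets.
\end{theorem}

\begin{proof}
Uniqueness is Theorem~\ref{thm:main}(ii). An open set with connected shadow whose vertical sections are intervals is connected. It therefore suffices to find a bounded set of this kind, with shadow $\Sigma$, that equals $E_\Sigma$ up to a null set.

\emph{Cases (a) and (b).} Lemma~\ref{lem:2d} or Lemma~\ref{lem:range} gives $Q\le1$, so \eqref{eq:super} holds. By Lemma~\ref{lem:G} and Remark~\ref{rem:lin}, each of $h_+$, $-h_-$ and $g$ is a bounded supersolution of some linear uniformly elliptic equation in $\Sigma$.

We use two consequences of the weak Harnack inequality, which remains valid in one variable. First, the means of a bounded supersolution over shrinking balls converge at every point to its essential lower limit, which is a lower semicontinuous representative. Second, a nonnegative supersolution on a connected set either vanishes a.e.\ or has positive essential infimum on small balls around every point.

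Let $\hat h_\pm$ be the limits of the means of $h_\pm$. Since $|E_\Sigma|>0$, $g$ does not vanish a.e., and so $\hat h_+>\hat h_-$ everywhere in $\Sigma$. The open set
\begin{equation}\label{eq:omega}
\{x:\ x'\in\Sigma,\ \hat h_-(x')<x_d<\hat h_+(x')\}
\end{equation}
has the required properties.

\emph{Case (c).} Here $\zeta'=0$, and $a$ commutes with $p\mapsto(-p',p_d)$. So $(-v(x',-x_d),\theta(x',-x_d))$ is again a $\Sigma$-solution. By Proposition~\ref{prop:uni}, $v$ is odd in $x_d$, and $g=2h_+$.

Let $\Sigma\subset\tilde\Sigma$, and compare the two corresponding solutions using $\phi=(h-\tilde h-c)^+\chi_{\{t>0\}}$ with $c>0$. Where $\phi_+>0$, we have $h_+>\tilde h_+\ge0$, and hence $Q_0=\chi_\Sigma\le\tilde Q_0$. As in Proposition~\ref{prop:uni}, we conclude $\phi=0$. Thus $h_+\le\tilde h_+$ and $\omega_\Sigma\subset\omega_{\tilde\Sigma}$.

Let $B$ be the unit ball of $\R^{d-1}$, and let $y_0$ lie in the shadow of the nonempty set $\omega_B$. Given $x'\in\Sigma$, choose $r>0$ with $B^*:=x'+r(B-y_0)\subset\Sigma$. By uniqueness, the construction commutes with horizontal translations and dilations. So $x'$ lies in the shadow of $\omega_{B^*}\subset\omega_\Sigma$. Hence $\omega_\Sigma$ has shadow $\Sigma$, and Lemma~\ref{lem:open} completes the proof.
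\end{proof}

\begin{remark}
Condition (b) holds if $\Lambda_1|\tau|\le2\lambda^2$, and in particular for every affine outer law. Indeed, the gradient $a(p)+Da(p)^\top p$ of $a(p)\cdot p$ is then monotone on the ball $\{|p|\le|\tau|/\lambda\}$, which contains $\cB$. Condition (c) holds at any contrast if both laws are isotropic and $\eta$ is parallel to $\xi$.
\end{remark}

\subsection{The planar shapes}

\begin{theorem}\label{thm:plane}
Let $d=2$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass} and \eqref{eq:adm}, there is a convex uniform inclusion $\omega^*=-\omega^*$ for $(\xi,\eta)$. Every connected uniform inclusion for $(\xi,\eta)$ equals some $x_0+r\omega^*$, $r>0$, up to a null set.
\item[(ii)] Let $\omega=-\omega$ be a bounded convex domain with $C^\infty$ boundary of positive curvature. Then $\omega$ is a uniform inclusion for $(\xi,\eta)=(e_1,0)$, $A^{\inn}(y)=y$ and some smooth law $A^{\out}$ satisfying Assumption~\ref{ass}.
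\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\omega^*$ be the set \eqref{eq:omega} for $\Sigma=(-1,1)$. Since $\cG:\R\to\R$ is strictly increasing, \eqref{eq:super} says that $\hat h_+$ is concave and $\hat h_-$ is convex. Remark~\ref{rem:refl} and Proposition~\ref{prop:uni} give $\omega^*=-\omega^*$. The shadow of a connected inclusion is an interval, so the last claim follows from Theorem~\ref{thm:main}(ii).

(ii) We first write down the solution and then read off the law. Let $N_0$ be the square of the norm with unit ball $\omega$, and let $N_s=(1-s)N_0+s|x|^2$ for $s\in[0,1]$. The curves $\{N_s=1\}$ are smooth and symmetric, with uniformly positive curvature. For fixed $s$, put $\alpha_x=1/N_s(x)$, $\hat x=x/\sqrt{N_s(x)}$ and $\nu_x=\nabla\sqrt{N_s}(x)$. Then
\[
D(x/N_s)=\alpha_x(I-2\hat x\otimes\nu_x).
\]
This matrix is trace-free and even in $x$. It can be written as $T_s(Z(x))$ with $Z(x):=(x_1+ix_2)^{-2}$, where the maps $T_s$ are positively $1$-homogeneous and uniformly Lipschitz. Using $-\det X=\frac12\operatorname{tr}X^2$ for trace-free $X$, we get, for $Z=Z(x)$ and $W=Z(y)$,
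\[
-\det\big(T_s(Z)-T_s(W)\big)=(\alpha_x-\alpha_y)^2+4\alpha_x\alpha_y\big(1-(\nu_x\cdot\hat y)(\nu_y\cdot\hat x)\big).
\]
Let $\vartheta$ be the angle between $x$ and $y$. Symmetry and positive curvature give $|\nu_x\cdot\hat y|,|\nu_y\cdot\hat x|\le1-c\sin^2\vartheta$. Since $Z(x)=\alpha_xZ(\hat x)$, we also have $|Z-W|\le C|\alpha_x-\alpha_y|+C\sqrt{\alpha_x\alpha_y}\,|\sin\vartheta|$. Hence, uniformly in $s$,
\begin{equation}\label{eq:det}
-\det\big(T_s(Z)-T_s(W)\big)\ge c|Z-W|^2.
\end{equation}

To obtain a smooth law, we let $s$ vary slowly. Let $\rho:\R\to[0,1]$ be smooth, with $\rho=0$ on $(-\infty,1]$ and $\rho=1$ on $[2,\infty)$. Set $s(x)=\rho(\eps\log|x|)$ and $\Phi(x)=x/N_{s(x)}(x)$. For small $\eps$, $\Phi(x)=x$ on $\partial\omega$. Again $D\Phi=T(Z(x))$ for a map $T$ on $\mathbf C$. It is real-linear near $0$ and $1$-homogeneous near infinity, so it is smooth with bounded first and second derivatives.

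We regard $s$ as a function of $Z$. The difference $T(Z)-T_{s(Z)}(Z)=\partial_s(x/N_s)\otimes\nabla s(x)$ is $C\eps$-Lipschitz in $Z$. Moreover, for $0<|W|\le|Z|$,
\[
|T_{s(W)}(W)-T_{s(Z)}(W)|\le C\eps|W|\log(|Z|/|W|)\le C\eps|Z-W|.
\]
So for small $\eps$, $T$ satisfies \eqref{eq:det} with $c/2$ in place of $c$.

Let $f=x-\Phi$ outside $\omega$ and $f=0$ in $\omega$. This map is Lipschitz, so the field $(-\partial_2f_2,\partial_1f_2)$ is divergence-free in $\R^2$. Outside $\omega$ we have
\[
\nabla f_1=P(Z),\qquad(-\partial_2f_2,\partial_1f_2)=F(Z),
\]
where $P=(1-T_{11},-T_{12})$ and $F=(T_{22}-1,-T_{21})$. For all $Z,W\in\mathbf C$,
\[
(P(Z)-P(W))\cdot(F(Z)-F(W))=-\det(T(Z)-T(W))\ge\tfrac c2|Z-W|^2.
\]
Hence $P$ is bi-Lipschitz. Its image is open and closed, so it is a diffeomorphism onto $\R^2$. The smooth law $A^{\out}:=F\circ P^{-1}$ therefore satisfies Assumption~\ref{ass}.

The function $K=f_1-x_1$ equals $-x_1/|x|^2$ near infinity and lies in $BL$. By construction $\dv A^\omega(e_1+\nabla K)=0$, which gives \eqref{eq:K} by density of test functions. Finally, $e_1+\nabla K=0$ in $\omega$.
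\end{proof}

If the set $\omega$ in (ii) is not an ellipse, then by (i) no ellipse is a uniform inclusion for the same data. Adapting the shape to the law is thus necessary.

\section{On the evaluation of topological derivatives without the corrector}\label{sec:TD}

For a scalar state, the three terms of the formula in \cite[Theorem 1]{GS21} add up to
\begin{equation}\label{eq:TD}
d\mathcal J(\Omega,\omega)(z)=\frac1{|\omega|}\int_{\R^d}\big[H^\omega(\xi+\nabla K)-H^{\out}(\xi)-DH^{\out}(\xi)\nabla K\big]dx.
\end{equation}
Here $H^\omega=\chi_\omega H^{\inn}+(1-\chi_\omega)H^{\out}$. The functions $H^{\inn}$ and $H^{\out}$ are the densities of the Lagrangian in the two materials, regarded as functions of the state gradient, with all other arguments frozen at $z$.

In this generality, \eqref{eq:TD} is formal. It is proved in \cite[Main Theorem]{GS20} in the following setting. Both laws have all the properties required of $A^{\out}$ in Assumption~\ref{ass}. The state $u\in H_0^1(\mathsf D)$ solves $-\dv A^\Omega(\nabla u)=f\in L^2(\mathsf D)$ in a bounded domain $\mathsf D$, with $\Omega\Subset\mathsf D$ open. The cost is $\int_{\mathsf D}|\nabla(u-u_d)|^2$ with $u_d\in H^1_0(\mathsf D)$. Near $z\in\mathsf D\setminus\overline\Omega$, the state $u_0$ is $C^{1,\alpha}$ and the adjoint state $p_0$ is $C^1$, and $\nabla p_0\in L^\infty(\mathsf D)$. Then \eqref{eq:TD} holds for every bounded open $\omega\ni0$, with
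\[
H^{\inn/\out}(y)=A^{\inn/\out}(y)\cdot\nabla p_0(z)+|y-\xi|^2.
\]

We introduce the explicit quantities
\begin{align*}
\mathcal E(\eta)&:=H^{\inn}(\eta)-H^{\out}(\xi)-DH^{\out}(\xi)(\eta-\xi),\\
q(y)&:=\frac{H^{\out}(y)-H^{\out}(\xi)-DH^{\out}(\xi)(y-\xi)}{(A^{\out}(y)-A^{\out}(\xi))\cdot(y-\xi)}\qquad(y\ne\xi).
\end{align*}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, let $DH^{\out}$ be locally Lipschitz, and let \eqref{eq:TD} be valid for all bounded open $\omega\ni0$. Then for every $\eta$ satisfying \eqref{eq:adm} there is such a set $\omega$ with
\[
\mathcal E(\eta)+\kappa\inf q\ \le\ d\mathcal J(\Omega,\omega)(z)\ \le\ \mathcal E(\eta)+\kappa\sup q.
\]
The infimum and supremum are taken over $(\eta+\conv\cB)\setminus\{\xi\}$ and are finite.
\end{corollary}

\begin{proof}
Take a uniform inclusion from Theorem~\ref{thm:main}, translated so that it contains $0$. In $\omega$, the integrand of \eqref{eq:TD} equals $\mathcal E(\eta)$. Outside $\omega$, it is $q(\xi+\nabla K)$ times the nonnegative integrand of \eqref{eq:energy}, or zero where $\nabla K=0$. The bounds follow from \eqref{eq:energy} and Theorem~\ref{thm:main}(iii). They are finite by Taylor's formula and strong monotonicity.
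\end{proof}

If the upper bound is negative for one $\eta$, then a sufficiently small inclusion at $z$ lowers the cost. Once the state and the adjoint state are known, this is a finite-dimensional test. The bounds become an exact formula when $q$ is constant. In general we do not obtain a closed formula.

\section*{Conclusion and Outlook}
For scalar laws satisfying Assumption~\ref{ass}, Eshelby's uniformity property survives in a nonlinear medium, provided the shape is adapted to the fields. The only obstruction is the sign condition \eqref{eq:adm}. Under the hypotheses of Theorem~\ref{thm:shadow}, the connected uniform inclusions are parametrised by their shadows.

Several questions remain open. We do not know whether every shadow is attained for general laws when $d\ge3$, and we have not studied the smoothness of the boundary. Our arguments use the maximum principle, so systems such as nonlinear elasticity would need other ideas. Finally, the penalisation in Proposition~\ref{prop:ex} suggests a numerical method for the shapes, which could be combined with the automated procedure of \cite{GS21}.

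\end{document}
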